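\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}

\title{Reproducing kernels with decay $\exp(-c|x-y|^d)$\\ and no critical sampling in $L_\nu^p(\mathbb{R}^d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} For every $d\geq 3$ we construct a smooth complex Hermitian reproducing kernel on $\R^d$ with $|K(x,y)|\leq C\exp(-c|x-y|^d)$ whose subspace of $L^p_\nu(\R^d)$ has no complete interpolating set, for any $1\le p\le\infty$ and any moderate weight $\nu$. Its subspace of $L^2(\R^d)$ has no localized Riesz basis. The obstruction is a Fredholm index. It is defined for layered kernels, which differ from a block diagonal projection by $O(\exp(-ar^d))$, where $r$ measures the distance from the diagonal and from a fixed plane. For layered kernels of density $\rho$, without symmetry or periodicity, we prove the Hardy type inequality $a|\ind K|\leq C_d\rho$. Hence $d$ is the largest exponent that allows a nonzero index in this class. In the plane, every continuous idempotent kernel with Gaussian decay is layered, $C_2=\pi/2$, and the Fock space gives equality.

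\medskip
{\bf MR(2000) Subject Classification:} 94A20, 42C15, 46E22, 47A53.

\section{Introduction}

Reproducing kernel subspaces give a common model for shift-invariant signals, signals with finite rate of innovation and time-frequency representations \cite{NS}. Stable sampling at random points is known for concentrated bandlimited signals \cite{BG} and for concentrated signals in reproducing kernel subspaces \cite{LSX}. Jiang, Zhang and Li \cite{JZL} consider weighted spaces and kernels that need not be symmetric. Their argument starts from the localized frames of \cite{NS}. Both these frames and the sampling sets are in general redundant. We ask whether fast decay of the kernel allows the redundancy to be removed.

Gaussian decay does not. The Fock space has no set that is both sampling and interpolating \cite{S}, and it has no well localized Riesz basis \cite{GM}; see also \cite{GHOR}. The reason is topological: the Hall index of \cite{ASS,BES} obstructs localized bases \cite{LT,MMP}. Bols \cite{B} has shown that on $\Z^2$ it is the only obstruction. On the other hand, the index vanishes for projections of finite range, in periodic systems \cite{BK,R} and on tori \cite{KF,SR}. To our knowledge, it was not known where the obstruction disappears between Gaussian decay and finite range. Hardy's theorem for the short-time Fourier transform \cite{GZ} suggests that Gaussian decay is the limit. We show that this is true in the plane and for shift-invariant kernels, and that it is false in general in every dimension $d\geq3$.

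Throughout, functions are complex valued and $d\geq 2$. A moderate weight is a continuous positive function $\nu$ with $\nu(x+y)\leq C\omega(x)\nu(y)$ for a continuous submultiplicative weight $\omega$. It satisfies
\begin{equation}\label{weight}
|\log\nu(x)-\log\nu(y)|\leq C(1+|x-y|).
\end{equation}
We put $\|f\|_{L^p_\nu}=\|\nu f\|_{L^p}$. For an idempotent integral operator $T$ with continuous kernel $K$, let
\begin{equation}
V_{K,p}=\{f\in L^p_\nu(\R^d):Tf=f\},\qquad
\rho(K)=\limsup_{R\to\infty}\ \sup_{z\in\R^d}\frac1{R^d}\Big|\int_{z+[0,R]^d}K(x,x)dx\Big|.
\end{equation}
The number $\rho(K)$ is the density of the space. We write $V_K$ for the space with $p=2$ and $\nu=1$.

A countable set $\Gamma\subset\R^d$ is a \emph{complete interpolating set} for $V_{K,p}$ if, for some scalars $w_\gamma$, the map
\begin{equation}\label{cis}
f\mapsto (w_\gamma f(\gamma))_{\gamma\in\Gamma}
\end{equation}
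is an isomorphism of $V_{K,p}$ onto $\ell^p(\Gamma)$. This is what we mean by critical sampling. A family of points is relatively separated if each unit cube contains a bounded number of its members. A \emph{localized basis} of $V_K$ is a Riesz basis $\{\phi_\lambda\}_{\lambda\in\Lambda}$, indexed by a relatively separated family, with $|\phi_\lambda(x)|\leq h(x-\lambda)$ and $\sum_{j\in\Z^d}\sup_{I_j}h<\infty$. Here $I_j=j+[0,1)^d$, and we call these cubes cells.

In \cite{JZL} the kernel is also required to decay away from the origin, which makes $T$ compact and the space finite dimensional. We use decay away from a plane instead. Write $x=(x',x'')\in\R^2\times\R^{d-2}$ and
\[
r(x,y)=\max\{|x'-y'|,\,|x''|,\,|y''|\}.
\]
We call a continuous idempotent kernel $K$ \emph{layered with rate $a>0$} if
\begin{equation}\label{layer}
|K(x,y)-K_0(x,y)|\leq C\exp\big(-a\,r(x,y)^d\big),
\end{equation}
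where $K_0$ is the bounded continuous kernel of an orthogonal projection $T_0$ and $K_0(x,y)=0$ unless $x$ and $y$ lie in the same cell. Then $|K(x,y)|\leq Ce^{-c|x-y|^d}$, so $T$ acts on every $L^p_\nu$. For $d=2$ we may take $K_0=0$, and \eqref{layer} just says that $|K(x,y)|\leq Ce^{-a|x-y|^2}$.

Our main result, Theorem \ref{main}, gives for each $d\geq3$ a smooth Hermitian layered kernel with no complete interpolating set and no localized basis. Theorem \ref{hardy} shows that its index could not survive faster layered decay: every layered kernel satisfies
\begin{equation}\label{H}
a\,|\ind K|\leq C_d\,\rho(K),\qquad C_d=2\pi(d-1)d^{-d/(d-1)}\kappa_{d-2},
\end{equation}
where $\kappa_n$ is the volume of the unit ball of $\R^n$ and $\kappa_0=1$. Together with \cite{B}, this gives a localized basis for every layered kernel with $a>C_d\rho(K)$. In the plane the condition reads $a>\frac\pi2\rho(K)$, and it is sharp. For shift-invariant kernels, sufficiently fast Gaussian decay gives a localized basis in every dimension (Theorem \ref{periodic}). These positive results concern bases rather than interpolating sets. For $d\geq3$ we prove none for kernels that are neither layered nor shift-invariant.

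The exponent $d$ has a simple origin. Within distance $\ell$ of a plane there is room for about $\ell^{d-2}$ degrees of freedom per unit area. A Fock kernel of that density has size $\exp(-c\ell^{d-2}\ell^2)$ at distance $\ell$. Our construction uses all scales $\ell$ at once. It is related to two earlier ideas: with infinitely many degrees of freedom per site, a finite range idempotent can carry an index \cite{K}, and a Hall insulator is locally equivalent to a rescaled copy of itself \cite{SM}. We need the latter equivalence to be unitary and to have Gaussian decay.

Section 2 defines the index and shows what it obstructs. Section 3 proves \eqref{H} and the positive results. Section 4 constructs a self-similar projection on $\Z^2$ with Gaussian decay, and Section 5 uses it to prove the main theorem. The letters $C,c$ denote positive constants that may change from line to line.

\section{Index of $V_{K,p}$}

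This section adapts the index of \cite{ASS,BES} to layered kernels. For $b\in\C\setminus(\Z+i\Z)$ and $m\in\Z^2$, let $u_b(m)=(m_1+im_2-b)/|m_1+im_2-b|$. Then
\begin{equation}\label{slow}
|u_b(m)-u_b(n)|\leq C\,\frac{1+|m-n|}{1+|m-b|}.
\end{equation}
Put $u=u_{1/2}$, and extend it to $\R^d$ by $u(x)=u(j')$ for $x\in I_j$. Functions are identified with multiplication operators. We write $\chi_\ell$ for the indicator of the union of the cells that meet $\{|x''|\leq\ell\}$, so $\chi_\ell=1$ if $d=2$. Both $u$ and $\chi_\ell$ commute with $T_0$.

\begin{Df}
Let $T$ be a bounded idempotent such that $[T,u]$ is compact. Then $TuT+1-T$ is Fredholm, with parametrix $T\bar uT+1-T$. Its index is denoted by $\ind T$.
\end{Df}

Equivalently, $\ind T$ is the index of $Tu$ on the range of $T$. It is constant along norm continuous paths of such idempotents.

\begin{Lm}\label{indep}
Let $K$ be layered. Then $[T,u]$ is compact on $L^p_\nu$ for every $1\leq p\leq\infty$ and every moderate $\nu$, and $\ind K:=\ind T$ does not depend on $p$ or $\nu$.
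\end{Lm}
{\bf Proof} The operator $\nu[T,u]\nu^{-1}$ has the kernel
\begin{equation}\label{comm}
\nu(x)\nu(y)^{-1}(K-K_0)(x,y)\,(u(y)-u(x)).
\end{equation}
On $I_j\times I_k$ this kernel is uniformly continuous. By \eqref{weight}, \eqref{layer} and \eqref{slow}, it is bounded there by $\varepsilon_je^{-|j-k|}$, where $\varepsilon_j\to0$ as $|j|\to\infty$. Schur's test shows that the operator is a norm limit of finite rank operators on $L^p$.

The path $\nu^tT\nu^{-t}$, $0\le t\le1$, is norm continuous on $L^p$, so we may assume $\nu=1$. The null space of $TuT+1-T$ lies in $V_{K,p}$, and these spaces increase with $p$. The cokernel has the dimension of the null space of the transposed operator on $L^{p'}$, which decreases with $p$. Hence the index is nondecreasing in $p$. The same holds with $\bar u$ in place of $u$. The two indices add up to zero, so both are constant. \hfill$\Box$

\begin{Lm}\label{nocis}
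Let $K$ be layered with $\ind K\neq0$. If $\Gamma$ is relatively separated and $|w_\gamma|\leq C\nu(\gamma)$, then \eqref{cis} is not an isomorphism of $V_{K,p}$ onto $\ell^p(\Gamma)$.
\end{Lm}
{\bf Proof} Let $S_\Gamma$ be the map \eqref{cis}. For $f\in V_{K,p}$ and every $x$,
\[
T(uf)(x)-u(x)f(x)=\int_{\R^d}(K-K_0)(x,y)(u(y)-u(x))f(y)dy.
\]
The bound on \eqref{comm} shows that $S_\Gamma Tu-uS_\Gamma:V_{K,p}\to\ell^p(\Gamma)$ is compact. If $S_\Gamma$ were invertible, $Tu$ would have the same index as the invertible operator $u$ on $\ell^p(\Gamma)$. \hfill$\Box$

\begin{Lm}\label{nobasis}
Let $K$ be layered with $\ind K\neq0$. If $d\geq3$, assume also that there are $R_k,b_k\to\infty$ such that $K(x,\cdot)=0$ whenever $\big||x''|-R_k\big|\leq b_k$. Then $V_K$ has no localized basis.
\end{Lm}
{\bf Proof} Put $v_k=1+(u-1)\chi_{R_k}$ and $v_k'=1+(u-1)(1-\chi_{R_k})$, so that $u=v_kv_k'$. By \eqref{layer},
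\[
\|[v_k',T]\|=\|[v_k'-1,T-T_0]\|\to0 .
\]
Thus $Tv_k'$ is invertible on $V_K$ for large $k$, and $(Tv_k)(Tv'_k)\to Tu$ on $V_K$. Therefore $Tv_k$ has index $\ind K$ on $V_K$ for large $k$.

Suppose that $\Phi:\ell^2(\Lambda)\to V_K$ is the synthesis operator of a localized basis. Let $\Phi_b$ be obtained by restricting each $\phi_\lambda$ to $|x-\lambda|\leq b$. Schur's test gives $\|\Phi-\Phi_b\|\to0$. Fix $b$ with $2\|\Phi^{-1}T\|\,\|\Phi-\Phi_b\|<1$. For large $k$ we have $\chi_{R_k}\Phi_b=\Phi_b\chi_{R_k}$, because all $\phi_\lambda$ vanish where $\big||x''|-R_k\big|\leq b_k$. Then $v_k\Phi_b-\Phi_bv_k=(u\Phi_b-\Phi_bu)\chi_{R_k}$, which is compact by \eqref{slow}. It follows that
\[
\Phi^{-1}Tv_k\Phi-v_k=\Phi^{-1}T(v_k\Phi-\Phi v_k)
\]
has essential norm less than one. Since $v_k$ is unitary on $\ell^2(\Lambda)$, the index of $Tv_k$ is zero. This is a contradiction. \hfill$\Box$

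\medskip
To compute the index we use a trace per unit area. Let $H$ be a separable Hilbert space. Let $\mathcal B$ be the algebra of operators $A=(A_{mn})$ on $\ell^2(\Z^2;H)$ with $\sup_{m,n}(1+|m-n|)^s\|A_{mn}\|<\infty$ for all $s$. Let $\mathcal J\subset\mathc B$ be the ideal defined by the same condition with the trace norm. For $j=1,2$ put $(\delta_jA)_{mn}=(m_j-n_j)A_{mn}$. An operator belongs to $\mathcal B$ exactly when it and all its iterated derivatives are bounded. Hence $\mathcal B$ contains the inverse of each of its elements that is invertible on $\ell^2(\Z^2;H)$.

Fix a translation invariant mean on $\Z^2$. For $A\in\mathcal J$, let $\tau(A)$ be the mean of $m\mapsto\tr A_{mm}$. Then $\tau$ is positive, $\tau(\delta_jA)=0$, and $\tau(AB)=\tau(BA)$ for $B\in\mathcal B$. We write $\|A\|_\tau^2=\tau(A^*A)$.

The next lemma combines the known index formula with the inequality between quantum metric and Berry curvature \cite{Roy}. We include the argument because we assume no periodicity or ergodicity.

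\begin{Lm}\label{formula}
Let $P\in\mathcal B$ be an orthogonal projection that differs from a block diagonal operator by an element of $\mathcal J$. Put $A_j=(1-P)\delta_jP$. Then
\begin{equation}
|\ind P|=2\pi\big|\tau(P[\delta_1P,\delta_2P])\big|\leq2\pi\big(\|A_1\|_\tau^2+\|A_2\|_\tau^2\big).
\end{equation}
\end{Lm}
{\bf Proof} We use two facts from \cite{ASS}, in which the signs are universal. First, if $U$ is unitary and $P-UPU^*$ is in the Schatten class $S_3$, then $PU$ has index $\pm\tr(P-UPU^*)^3$ on the range of $P$. Second, Connes' area formula states that
\[
\int_\C w_b(0,j,k)\,db=\pm2\pi i\,(j_1k_2-j_2k_1),
\]
where $w_b(m,j,k)=(1-u_b(m)\bar u_b(j))(1-u_b(j)\bar u_b(k))(1-u_b(k)\bar u_b(m))$.

By \eqref{slow}, the diagonals of $P-u_bP\bar u_b$ have summable $S_3$ norms. We can write $u_b=ue^{i\vartheta}$ with $\vartheta$ real and $\vartheta(m)\to0$ at infinity. The path $ue^{it\vartheta}$ shows that $u_b$ and $u$ give the same index. Hence, for every $b$,
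\[
\ind P=\pm\sum_{m,j,k}\tr(P_{mj}P_{jk}P_{km})\,w_b(m,j,k).
\]
Only distinct $m,j,k$ contribute. For every $s$, the terms are at most $C_s(1+|m-b|)^{-3}(1+|j-m|+|k-m|)^{-s}$. Translate $b,m,j,k$ by $n\in\Z^2$, take the mean in $n$, and integrate $b$ over a unit square. If $t(j,k)$ denotes the mean of $\tr(P_{n,n+j}P_{n+j,n+k}P_{n+k,n})$, we obtain
\[
\ind P=\pm\sum_{j,k}t(j,k)\int_\C w_b(0,j,k)db=\pm2\pi i\,\tau(P[\delta_1P,\delta_2P]).
\]
Finally, $\delta_jP=A_j-A_j^*$ and $P[\delta_1P,\delta_2P]=A_2^*A_1-A_1^*A_2$. The inequality follows from the Cauchy--Schwarz inequality. \hfill$\Box$

\section{Uncertainty inequality for $V_{K,p}$}

Here we bound the index by conjugating $T$ with exponential weights. The conjugated kernels are not symmetric, even when $K$ is.

Let $K\neq0$ be layered with rate $a$. Identify $L^2(\R^d)$ with $\ell^2(\Z^2;H)$, where $H=L^2([0,1)^2\times\R^{d-2})$. For $\xi\in\R^2$ define idempotents $T_\xi$ by
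\[
(T_\xi)_{mn}=e^{\xi\cdot(m-n)}T_{mn},
\]
and put $E_\xi=T_\xi-T_0$. Here $T_0$ always denotes the projection in \eqref{layer}. With $E=T-T_0$ we have $E=TE+ET_0$. So the block of $E$ between the cells $I_j$ and $I_k$ is a sum of products of Hilbert--Schmidt operators, and its trace norm is at most $Ce^{-c\,r(j,k)^d}$. Therefore $\xi\mapsto E_\xi$ is a smooth map into $\mathcal J$.

Suppressing $\xi$, put $S=T_\xi+T_\xi^*-1$ and $N=T_\xi-T_\xi^*\in\mathcal J$. Then $S^2=1+N^*N$, so $S$ is invertible. From $T_\xi S=T_\xi T_\xi^*=ST_\xi^*$ and $T_\xi^*S=T_\xi^*T_\xi=ST_\xi$ we get the classical formulas
\begin{equation}\label{PP}
P=T_\xi S^{-1},\qquad P'=T_\xi^*S^{-1},\qquad S^{-1}=P+P'-1,
\end{equation}
where $P$ and $P'$ are the orthogonal projections onto the ranges of $T_\xi$ and $T_\xi^*$. Both lie in $T_0+\mathcal J$. The projection $P$ has the same range as $T_\xi$, and $P'$ has the same null space. So the segments from $T_\xi$ to $P$ and to $P'$ consist of idempotents, and
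\begin{equation}\label{same}
\ind P=\ind P'=\ind T_\xi=\ind K .
\end{equation}
We estimate from both sides the smooth function
\[
\psi(\xi)=\tfrac12\,\tau(\log S^2)\geq0 .
\]

\begin{Lm}\label{lower}
For every $t>0$, $\ \max_{|\xi|=t}\psi(\xi)\geq|\ind K|\,t^2/\pi$.
\end{Lm}
{\bf Proof} Fix $j\in\{1,2\}$. Let a dot denote $\partial/\partial\xi_j$, and put $\delta=\delta_j$ and $B=\dot T_\xi=\delta T_\xi$. Since $\delta(T_\xi^*)=-B^*$, we have
\[
\dot S=B+B^*,\qquad \delta S=B-B^*,\qquad \ddot S=\delta^2S.
\]
Now $\dot\psi=\tau(S^{-1}\dot S)$. By \eqref{PP} and $\tau\circ\delta=0$,
\begin{equation}\label{second}
\ddot\psi=\tau\big((\dot P+\dot P')(B+B^*)\big)-\tau\big((\delta P+\delta P')(B-B^*)\big).
\end{equation}
Apply either derivative to $T_\xi P=P$ and multiply on the left by $1-P$. This gives
\[
(1-P)\dot P=(1-P)BP=(1-P)\delta P=A_j.
\]
Hence $\dot P=A_j+A_j^*$ and $\delta P=A_j-A_j^*$. The terms of \eqref{second} that contain $P$ add up to $2\tau(A_jB^*+A_j^*B)=4\|A_j\|_\tau^2$.

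In the same way, $T_\xi^*P'=P'$ gives $A_j':=(1-P')\delta P'=-(1-P')B^*P'$ and $\dot P'=-A_j'-A_j'^*$. The terms that contain $P'$ add up to $-2\tau(A_j'B+A_j'^*B^*)=4\|A_j'\|_\tau^2$. By Lemma \ref{formula} and \eqref{same},
\[
\Delta\psi=4\sum_{j=1}^2\big(\|A_j\|_\tau^2+\|A_j'\|_\tau^2\big)\geq\frac4\pi|\ind K| .
\]
So $\psi(\xi)-|\ind K|\,|\xi|^2/\pi$ is subharmonic. It is nonnegative at the origin, and the maximum principle finishes the proof. \hfill$\Box$

\begin{Lm}\label{upper}
We have $\ \limsup_{|\xi|\to\infty}\psi(\xi)/|\xi|^2\leq C_d\,\rho(K)/(\pi a)$.
\end{Lm}
{\bf Proof} Let $t=|\xi|$. The kernel of $E_\xi$ is bounded by $C\exp(\sqrt2t+tr-ar^d)$ with $r=r(x,y)$. Schur's test gives
\begin{equation}\label{norm}
\log\|T_\xi\|\leq\max_{r\geq0}\big((t+1)r-ar^d\big)+O(t)
=\Big(\frac{d-1}{d^{d/(d-1)}}+o(1)\Big)\,t\,(t/a)^{1/(d-1)}.
\end{equation}
Fix $\varepsilon>0$, and put $\ell=(1+\varepsilon)(t/a)^{1/(d-1)}$, $\chi=\chi_\ell$ and $\chi^\perp=1-\chi$. For $r\geq\ell$ we have $tr-ar^d\leq-\varepsilon tr$. Therefore
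\[
\eta:=\|\chi^\perp E_\xi\|_\tau+\|E_\xi\chi^\perp\|_\tau\to0\qquad(t\to\infty).
\]

We first estimate $m=\tau(\chi P)=\|\chi P\|_\tau^2$. We have $T_\xi-P=[P,T_\xi]$ and $[T_\xi,\chi]=\chi^\perp E_\xi\chi-\chi E_\xi\chi^\perp$. Hence
\[
|\tau(\chi T_\xi)-m|=|\tau(P[T_\xi,\chi])|\leq\eta\sqrt m .
\]
The block of $T_\xi$ on a cell $I$ equals that of $T=T^2$, so its trace is $\int_IK(x,x)dx$. Grouping the cells into large cubes gives $|\tau(\chi T_\xi)|\leq(\rho(K)+o(1))\kappa_{d-2}\ell^{d-2}$. Thus
\begin{equation}\label{rank}
m\leq(\rho(K)+o(1))\,\kappa_{d-2}\,\ell^{d-2}.
\end{equation}

Next put $Y=T_\xi-P=PY(1-P)$. Then $N=Y-Y^*$ and $\log S^2=\log(1+YY^*)+\log(1+Y^*Y)$. The two terms have the same trace, so $\psi=\tau(L)$ with $L=\log(1+YY^*)$. Since $T_\xi T_\xi^*=P+YY^*$, we have $0\leq L\leq2(\log\|T_\xi\|)P$. Also $L\leq N^*N$. It follows that
\[
\psi(\xi)=\tau(\chi L\chi)+\tau(\chi^\perp L\chi^\perp)\leq2m\log\|T_\xi\|+\eta^2 .
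\]
Insert \eqref{norm} and \eqref{rank}, let $t\to\infty$, and then let $\varepsilon\to0$. \hfill$\Box$

\begin{Tm}\label{hardy}
If $K$ is layered with rate $a$, then $a|\ind K|\leq C_d\,\rho(K)$. In particular, $\ind K=0$ if \eqref{layer} holds with an exponent larger than $d$. Every continuous idempotent kernel on $\R^2$ with $|K(x,y)|\leq Ce^{-a|x-y|^2}$ satisfies
\[
a\,|\ind K|\leq\frac\pi2\,\rho(K),
\]
and equality holds for the Fock kernel.
\end{Tm}
{\bf Proof} The inequality follows from Lemmas \ref{lower} and \ref{upper}. The Fock kernel on $\R^2=\C$ is $K(z,w)=\exp(\pi z\bar w-\frac\pi2|z|^2-\frac\pi2|w|^2)$. It has $|K(z,w)|=e^{-\pi|z-w|^2/2}$ and $\rho(K)=1$. In the basis of normalized monomials, the Toeplitz operator with symbol $z/|z|$ is a unilateral shift with positive weights tending to one. Since $u-z/|z|$ vanishes at infinity, $\ind K=-1$. \hfill$\Box$

\medskip
To pass from the index to a basis we use the following recent result of Bols. Only Theorem \ref{basis} depends on it.

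\begin{Lm}[\cite{B}]\label{bols}
Let $P$ be the spectral projection, on one side of a spectral gap, of a bounded self-adjoint finite range operator on $\ell^2(\Z^2;\C^n)$. If $\ind P=0$, then the range of $P$ has an orthonormal basis $\{w_i\}$ with $|w_i(m)|\leq Ce^{-c|m-m_i|}$ for some centers $m_i$.
\end{Lm}

\begin{Tm}\label{basis}
If $K$ is layered with rate $a>C_d\,\rho(K)$, then $V_K$ has a localized basis with $h(x)=Ce^{-c|x|}$. For $d=2$ this can fail when $a=\frac\pi2\rho(K)$.
\end{Tm}
{\bf Proof} By Theorem \ref{hardy}, $\ind K=0$. The blocks of $T-T_0$ between cells have Hilbert--Schmidt norm at most $Ce^{-c\,r(j,k)^d}$. So we can approximate $T$ in norm by $T'=T_0+E'$, where $E'=\chi_\ell E'\chi_\ell$ has finite range and blocks of bounded rank. The blocks of $T_0$ have bounded rank as well. For each cell $I$ on which $\chi_\ell=1$, choose a subspace $F_I\subset L^2(I)$, of dimension independent of $I$, containing the ranges of all blocks of $T_0$, $E'$ and $E'^*$ with values in $L^2(I)$. Then $T'$ is the orthogonal sum of a finite range operator on $\bigoplus F_I\cong\ell^2(\Z^2;\C^n)$, the projection $(1-\chi_\ell)T_0$, and zero.

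The spectrum of $TT^*$ lies in $\{0\}\cup[1,\infty)$, and its spectral projection for $[\frac12,\infty)$ is the orthogonal projection $P$ onto $V_K$. If the approximation is good enough, the corresponding spectral projection $\widetilde P$ of $T'T'^*$ has index zero and $\|P-\widetilde P\|<1$. Lemma \ref{bols}, together with orthonormal bases for the blocks of $(1-\chi_\ell)T_0$, gives an orthonormal basis $\{w_i\}$ of the range of $\widetilde P$ with $\|w_i\|_{L^2(I_j)}\leq Ce^{-c|j-\lambda_i|}$. The centers $\lambda_i$ are relatively separated by Bessel's inequality. The operator $TT^*=TT^*P$ maps the range of $\widetilde P$ isomorphically onto $V_K$. Hence $\{TT^*w_i\}$ is the required basis.

The last assertion follows from Lemma \ref{nobasis} applied to the Fock kernel. \hfill$\Box$

\medskip
For shift-invariant spaces the Gaussian scale is enough in every dimension.

\begin{Tm}\label{periodic}
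Let $K$ be a continuous idempotent kernel with $K(x+k,y+k)=K(x,y)$ for $k\in\Z^d$ and $|K(x,y)|\leq Ce^{-a|x-y|^2}$. If $a>\rho(K)\log(4d)$, then $V_K$ has a localized basis formed by the integer shifts of $\rho(K)$ functions with Gaussian decay.
\end{Tm}
{\bf Proof} Let $T(z)$ be the operator on $L^2(I_0)$ with kernel $\sum_kK(x+k,y)z^k$. It is a compact idempotent, holomorphic in $z\in(\C\setminus\{0\})^d$. Its rank $r$ is constant, and averaging its trace over the unit torus gives $r=\rho(K)$. We may assume $r\geq1$.

Choose $A:\C^r\to L^2(I_0)$ and $B:L^2(I_0)\to\C^r$ such that $F(z)=\det(BT(z)A)=\sum_nc_nz^n$ is not identically zero. Then $|c_n|\leq C_{a'}e^{-a'|n|^2}$ for every $a'<a/r$. So, with $g=\log(4d)$, the sequence $|c_n|e^{g|n|^2}$ attains its maximum at some $m$. On the torus $|z_j|=e^{2gm_j}$,
\[
\sum_{n\neq m}\frac{|c_nz^n|}{|c_mz^m|}\leq\sum_{n\neq m}e^{-g|n-m|^2}\leq\Big(1+\frac2{4d-1}\Big)^d-1\leq e^{2/3}-1<1 .
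\]
Thus $F$ has no zero on this torus, and $T(z)A$ trivializes the bundle of ranges of $T(z)$ there. By homotopy, this bundle is also trivial on the unit torus. Approximate a continuous frame of it uniformly by trigonometric polynomials with values in $L^2(I_0)$. These correspond to compactly supported functions $g_1,\dots,g_r\in L^2(\R^d)$. The integer shifts of $Tg_1,\dots,Tg_r$ then form a Riesz basis of $V_K$. \hfill$\Box$

\section{Self-similar projections on $\ell^2(\Z^2)$}

We now build the elementary step of the construction. Let $\mathcal A$ be the algebra of functions $f(s)=\sum_nf_ne^{2\pi ins}$ such that $|f_n|\leq Ce^{-cn^2}$ for some $C,c>0$. In the variable $z=e^{2\pi is}$, these are the holomorphic functions on $\C\setminus\{0\}$ with $\log|f(z)|\leq C(1+\log^2|z|)$. Let $\mathcal R$ be the algebra of \emph{finite} sums of products $f(s)g(t)$ with $f,g\in\mathcal A$.

We identify a matrix over $\mathcal R$ with the convolution operator on vector valued $\ell^2(\Z^2)$ that has it as symbol. From now on projections are self-adjoint, and $1_m$ is the identity matrix of size $m$. For projections over $\mathcal R$ we write $G\sim G'$ if $G=U^*U$ and $G'=UU^*$ for a rectangular matrix $U$ over $\mathcal R$. The Chern number of the range bundle of $G$ is
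\[
c_1(G)=\frac1{2\pi i}\int_{[0,1]^2}\tr\big(G[\partial_sG,\partial_tG]\big)\,ds\,dt .
\]
By Lemma \ref{formula}, $|\ind G|=|c_1(G)|$.

\begin{Lm}\label{FR}
If $f\in\mathcal A$ is strictly positive, then $f=|g|^2$ with $g\in\mathcal A$.
\end{Lm}
{\bf Proof} On the unit circle write $\log f=h+\bar h$, with $h$ holomorphic near the closed unit disk, and put $g=e^h$. For $|z|\geq1$, the formula $g(z)=f(z)\exp(-\overline{h(1/\bar z)})$ extends $g$ holomorphically, with $|g(z)|\leq C|f(z)|$. \hfill$\Box$

\medskip
For $n\geq1$, let $\Theta_n$ be the linear span of the functions of the form $\theta(s,t)=e^{-\pi ns^2+\gamma s}F(t+is)$, with $\gamma\in\C$ and $F$ entire, that satisfy
\begin{equation}\label{quasi}
\theta(s,t+1)=\theta(s,t),\qquad\theta(s+1,t)=e^{-2\pi int}\theta(s,t).
\end{equation}
Clearly $\Theta_m\Theta_n\subset\Theta_{m+n}$, and $\theta(2s,2t)\in\Theta_{4n}$ for $\theta\in\Theta_n$. The following is a form of the addition formula for theta functions.

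\begin{Lm}\label{theta}
If $\theta,\theta'\in\Theta_n$, then $\theta\,\overline{\theta'}\in\mathcal R$.
\end{Lm}
{\bf Proof} It suffices to consider two of the spanning functions. Fourier expansion in $t$ and \eqref{quasi} give
\[
\theta(s,t)=\sum_kc_k\,e^{-\pi n(s+k/n)^2+\gamma(s+k/n)}e^{2\pi ikt},\qquad c_{k+n}=c_k,
\]
and similarly for $\theta'$. With $v_{jl}=s+l/n+j/(2n)$, we get
\[
\theta\,\overline{\theta'}=\sum_je^{(-\pi j^2+(\gamma-\overline{\gamma'})j)/(2n)}e^{2\pi ijt}g_j(s),\qquad
g_j(s)=\sum_lc_{l+j}\overline{c_l'}\,e^{-2\pi nv_{jl}^2+(\gamma+\overline{\gamma'})v_{jl}}.
\]
By Poisson summation, $g_j\in\mathcal A$. Moreover $g_{j+2n}=g_j$. Grouping the terms by the residue of $j$ modulo $2n$ proves the lemma. \hfill$\Box$

\begin{Lm}\label{unit}
There is a column $v$ of $16$ functions, each a product of an element of $\mathcal R$ and an element of $\Theta_1$, such that $|v(s,t)|=1$ on $\R^2$.
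\end{Lm}
{\bf Proof} Let $q=e^{-\pi/2}$. Let $\vartheta_0$ and $\vartheta_1$ be the sums of $q^{m^2}e^{2\pi ims}$ over even and over odd $m$, respectively. Both are real, and $\vartheta_0>0$. The Zak transform of the Gaussian, $Z(s,t)=2^{1/4}\sum_ke^{-\pi(s+k)^2+2\pi ikt}$, belongs to $\Theta_1$. Poisson summation gives the known identity (compare \cite{J})
\begin{equation}\label{zak}
|Z(s,t)|^2=\sum_{j,k\in\{0,1\}}(-1)^{jk}\vartheta_j(s)\vartheta_k(t).
\end{equation}

We first find real $b_0,b_1\in\mathcal A$, having only even and only odd frequencies respectively, such that
\begin{equation}\label{bezout}
b_0\vartheta_0+b_1\vartheta_1=1,\qquad b_0>3|b_1|.
\end{equation}
Put
\[
F(z)=\prod_{k\geq1}\frac{(1-q^{4k}z)(1-q^{4k}/z)}{(1-q^{4k})^2}=\sum_mF_mz^m .
\]
Since $\sum_{k\geq1}\log(1+e^{x-2\pi k})\leq x^2/(4\pi)+C$ for $x\geq0$, we have $|F(z)|\leq C\exp(\log^2|z|/(4\pi))$. Cauchy's estimate gives $|F_m|\leq Cq^{2m^2}$. So $b(s)=\sum_mF_mq^{-m^2}e^{2\pi ims}$ belongs to $\mathcal A$, and it is real because $F_m=F_{-m}\in\R$. The Fourier coefficient of $b\cdot(\vartheta_0+\vartheta_1)$ at $2k$ is $q^{4k^2}F(q^{-4k})$. This is $1$ for $k=0$ and $0$ otherwise. Hence the even and odd frequency parts $b_0,b_1$ of $b$ satisfy the equation in \eqref{bezout}.

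Now replace $(b_0,b_1)$ by $(b_0+h\vartheta_1,\,b_1-h\vartheta_0)$, where $h$ is a real trigonometric polynomial with odd frequencies that is uniformly close to $b_1/\vartheta_0$. The equation is preserved, the new $b_1$ is close to $0$, and so the new $b_0$ is close to $1/\vartheta_0$. This proves \eqref{bezout}.

Put $b_\pm=b_0\pm3b_1>0$ and
\[
g(s,t)=\sum_{j,k\in\{0,1\}}(-1)^{jk}b_j(s)b_k(t)=\frac14\sum_{\epsilon,\eta=\pm}\Big(1+\frac\epsilon3+\frac\eta3-\frac{\epsilon\eta}9\Big)b_\epsilon(s)b_\eta(t).
\]
The four coefficients on the right are positive. By Lemma \ref{FR}, $g=\sum_{l=1}^4|g_l|^2$ with $g_l\in\mathcal R$. By \eqref{zak} and \eqref{bezout},
\[
\frac14\sum_{\alpha,\beta\in\{0,1/2\}}(g|Z|^2)(s+\alpha,t+\beta)=\sum_{j,k\in\{0,1\}}(b_j\vartheta_j)(s)\,(b_k\vartheta_k)(t)=1 .
\]
The functions $e^{2\pi i\beta s}Z(s+\alpha,t+\beta)$ belong to $\Theta_1$. We take their products with $\frac12g_l(s+\alpha,t+\beta)$ as the entries of $v$. \hfill$\Box$

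\medskip
By Lemma \ref{theta}, $\Pi=vv^*$ is a projection of rank one over $\mathcal R$. Its range bundle has the transition function $e^{-2\pi it}$, so $c_1(\Pi)=\pm1$.

For a matrix $G$ over $\mathcal R$, put $(\mu G)(s,t)=G(2s,2t)$. Let $\sigma G$ be the polyphase form of $G$, obtained by regarding each block $2n+\{0,1\}^2$ as a single site. Its Fourier coefficients are
\[
(\sigma G)_n=\big(G_{2n+\epsilon-\epsilon'}\big)_{\epsilon,\epsilon'\in\{0,1\}^2}.
\]
Both operations give matrices over $\mathcal R$ and preserve products, adjoints and norms. Moreover $\sigma\mu G=G\oplus G\oplus G\oplus G$. We ignore permutations of coordinates.

\begin{Lm}\label{seed}
There are a projection $G$ over $\mathcal R$ and an integer $h\geq0$ such that $c_1(G)\neq0$ and $\sigma G\sim G\oplus1_h$.
\end{Lm}
{\bf Proof} Let $\mathcal K$ be the Grothendieck ring of projections over $\mathcal R$ modulo $\sim$, under direct sum and pointwise tensor product. On $\mathcal K$, the map $\mu$ is a ring homomorphism, $\sigma$ is additive, and $\sigma\mu=4$. Put $x=[\Pi]-1$.

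The matrix $v(2s,2t)\,(v(s,t)^{\otimes4})^*$ has entries in $\mathcal R$ by Lemma \ref{theta} with $n=4$. It shows that $\mu\Pi\sim\Pi^{\otimes4}$, that is,
\begin{equation}\label{mu}
\mu(1+x)=(1+x)^4 .
\end{equation}
Next consider the Koszul maps
\[
\partial_k=(\bar v\wedge\cdot)\otimes v^{\otimes(k+1)}(v^{\otimes k})^*
\quad\hbox{on}\quad \Lambda^k\C^{16}\otimes(\C^{16})^{\otimes k}.
\]
Their entries are polynomials in the entries of $\Pi$. They satisfy $\partial_{k+1}\partial_k=0$ and $\partial_k^*\partial_k+\partial_{k-1}\partial_{k-1}^*=1\otimes\Pi^{\otimes k}$. Thus $\partial+\partial^*$ is an equivalence between the direct sums of the projections $1\otimes\Pi^{\otimes k}$ over even and over odd $k$. This means that $x^{16}=0$.

We can therefore define the following polynomial in $x$ with integer coefficients:
\[
y=16!\,\log(1+x)=16!\sum_{k=1}^{15}\frac{(-1)^{k-1}}kx^k .
\]
The identity $\log((1+X)^4)=4\log(1+X)$, multiplied by $16!$, holds in $\Z[X]/(X^{16})$. So \eqref{mu} gives $\mu y=4y$, and
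\[
\sigma(4y)=\sigma\mu y=4y .
\]
Since $c_1(\Pi^{\otimes k})=kc_1(\Pi)$, we have $c_1(x^k)=0$ for $k\geq2$. Hence $c_1(y)=\pm16!$.

If $G'$ is a projection of size $m$, then $G'\oplus(1_m-G')\sim1_m$. So we can write $4y=[G']-r$ with a projection $G'$ and an integer $r\geq0$. Then $[\sigma G']=[G']+3r$. For the same reason, this equality in $\mathcal K$ implies $\sigma G'\oplus1_b\sim G'\oplus1_{3r+b}$ for some $b$. The projection $G=G'\oplus1_b$ has the required properties, with $h=3r+3b$. \hfill$\Box$

\medskip
We next replace this equivalence by isometries of finite range. The degree of a trigonometric polynomial means its largest degree in one variable.

\begin{Lm}\label{step}
Let $G$ be as in Lemma \ref{seed}, of size $m$. There are an integer $M$, a constant diagonal projection $D$ of size $M$, and $C,c>0$ with the following property. For each $n\geq1$ there is an $(m+M)\times4m$ trigonometric polynomial $W_n$ of degree at most $2n$ such that
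\begin{equation}
W_n^*W_n=1,\qquad\|W_n(\sigma G)W_n^*-G\oplus D\|\leq Ce^{-cn^2}.
\end{equation}
\end{Lm}
{\bf Proof} Choose $U_0$ over $\mathcal R$ with $U_0^*U_0=\sigma G$ and $U_0U_0^*=G\oplus1_h$. Then
\[
U=\begin{pmatrix}U_0\\1-\sigma G\end{pmatrix}
\]
satisfies $U^*U=1$ and $U(\sigma G)U^*=G\oplus1_h\oplus0$.

Write $U=\sum_{j=1}^JU_jf_j(s)g_j(t)$ with constant matrices $U_j$ and $f_j,g_j\in\mathcal A$. Let $A$ be obtained by truncating all $f_j$ and $g_j$ at degree $n$. Then $1-A^*A=U^*(U-A)+(U-A)^*A$ is a sum of $4J^2$ terms $Hf(s)g(t)$ with $H$ constant and $\|H\|\,\|\hat f\|_{\ell^1}\|\hat g\|_{\ell^1}\leq Ce^{-cn^2}$. Truncate each $f$ and $g$ at degree $2n$, which does not change the sum. Split $H,f,g$ into real and imaginary parts, and take the Hermitian part of the sum. We obtain
\[
1-A^*A=\varepsilon\sum_{i=1}^IH_i\,\alpha_i(s)\,\beta_i(t),\qquad\varepsilon=Ce^{-cn^2},\quad I=16J^2 .
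\]
Here the $H_i$ are Hermitian contractions, and $\alpha_i,\beta_i$ are real trigonometric polynomials of degree at most $2n$ and modulus at most one.

Summing over the four triples of signs with product one gives
\[
1+H_i\alpha_i\beta_i=\frac14\sum_{\epsilon_1\epsilon_2\epsilon_3=1}(1+\epsilon_1H_i)(1+\epsilon_2\alpha_i(s))(1+\epsilon_3\beta_i(t)).
\]
By the Fej\'er--Riesz theorem in one variable, each term on the right equals $B^*B$ for a square matrix polynomial $B$ of degree at most $2n$. Hence
\[
(1+I\varepsilon)-A^*A=\varepsilon\sum_{i=1}^I(1+H_i\alpha_i\beta_i)=\sum_{l=1}^{4I}B_l^*B_l,
\]
and this matrix has norm at most $2I\varepsilon$. Let $W_n$ be $(1+I\varepsilon)^{-1/2}$ times the block column with entries $A,B_1,\dots,B_{4I}$. It is an isometry, and its size does not depend on $n$. It differs by at most $Ce^{-cn^2}$ from $U$ extended by zero rows. The lemma follows with $D=1_h\oplus0$. \hfill$\Box$

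\section{Failure of critical sampling in $V_{K,p}$}

It remains to iterate Lemma \ref{step} over all scales. The coordinates added at each scale are placed in the $d-2$ transverse directions.

\begin{Lm}\label{lattice}
Let $d\geq3$ and $\lambda=4^{1/(d-2)}$. There are a constant $A$, a set
\begin{equation}\label{shell}
\Sigma\subset\bigcup_{k\geq0}\{j\in\Z^d:A\lambda^k\leq|j''|\leq A\lambda^{k+1/2}\},
\end{equation}
and orthogonal projections $Q$ and $D_\infty$ on $\ell^2(\Sigma)$, with $D_\infty$ diagonal, such that $\ind Q\neq0$ and
\begin{equation}\label{decay}
|(Q-D_\infty)(i,j)|\leq C\exp(-c\,r(i,j)^d),\qquad i,j\in\Sigma.
\end{equation}
\end{Lm}
{\bf Proof} Let $G,D,W_n$ be as in Lemma \ref{step}. Put
\[
H_k=\C^{4^km},\qquad L_k=\C^{4^kM},\qquad G_k=\sigma^kG,\qquad D_k=\sigma^kD.
\]
Each $D_k$ is a constant diagonal projection on $L_k$. Let $\Omega\geq1$ be a large constant, and put $n_k=\lceil\Omega2^k\lambda^k\rceil$. Since $4^k=\lambda^{k(d-2)}$,
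\begin{equation}\label{nk}
n_k^2\geq\Omega^2\lambda^{kd}.
\end{equation}
The operation $\sigma^k$ turns degree $n$ into degree at most $2^{-k}n+1$. So
\[
V_k=\sigma^kW_{n_k}:H_{k+1}\to H_k\oplus L_k
\]
is a polynomial isometry of degree at most $5\Omega\lambda^k$, and
\begin{equation}\label{err}
\|V_kG_{k+1}V_k^*-G_k\oplus D_k\|\leq Ce^{-cn_k^2}.
\end{equation}

Define isometries $Y_k:H_k\to H_0\oplus L_0\oplus\dots\oplus L_{k-1}$ by $Y_0=1$ and $Y_{k+1}=(Y_k\oplus1)V_k$. Summing a geometric series shows that $Y_k$ has degree at most $C\Omega\lambda^k$. On $\ell^2(\Z^2;H_0\oplus L_0\oplus L_1\oplus\cdots)$ consider the orthogonal projections
\[
Q_k=Y_kG_kY_k^*\oplus D_k\oplus D_{k+1}\oplus\cdots,\qquad D_\infty=0\oplus D_0\oplus D_1\oplus\cdots .
\]
By \eqref{err}, $\|Q_{k+1}-Q_k\|\leq Ce^{-cn_k^2}$. By \eqref{nk}, the $Q_k$ converge in norm to an orthogonal projection $Q$, and
\begin{equation}\label{limit}
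\|Q-Q_k\|\leq C\exp(-c\,\Omega^2\lambda^{kd}),
\end{equation}
with $C$ and $c$ independent of $\Omega$.

The shell $\{n\in\Z^{d-2}:A\lambda^k\leq|n|\leq A\lambda^{k+1/2}\}$ has at least $4^k(m+M)$ points for every $k$, provided $A$ is large. Assign the coordinates of $L_k$ to distinct points of the $k$th shell, and those of $H_0$ to further points of the shell with $k=0$. This identifies our Hilbert space with $\ell^2(\Sigma)$ for a set $\Sigma$ as in \eqref{shell}.

To prove \eqref{decay}, let $k\geq1$. Define $Q_k'$ in the same way as $Q_k$, but with $G$ truncated at degree $n_k$. Then $\|Q-Q'_k\|\leq C\exp(-c\lambda^{kd})$. The operator $Q_k'-D_\infty$ has degree at most $C\Omega\lambda^k$, and it involves only the coordinates of $H_0,L_0,\dots,L_{k-1}$. So there is a constant $C_1$, depending on $\Omega$ but not on $k$, such that its $(i,j)$ entry vanishes when $r(i,j)>C_1\lambda^k$. For $C_1\lambda^k<r(i,j)\leq C_1\lambda^{k+1}$ we conclude that
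\[
|(Q-D_\infty)(i,j)|\leq\|Q-Q_k'\|\leq C\exp(-c\lambda^{kd}).
\]
The remaining entries are bounded by one, so \eqref{decay} holds.

By \eqref{decay} and \eqref{slow}, $[Q,u]$ is compact. The projection $Q_0=G\oplus D_0\oplus D_1\oplus\cdots$ does not depend on $\Omega$, and $\ind Q_0=\ind G\neq0$. By \eqref{limit}, $Q\to Q_0$ as $\Omega\to\infty$. The Fredholm index is locally constant, so $\ind Q\neq0$ for large $\Omega$. \hfill$\Box$

\begin{Tm}\label{main}
For every $d\geq3$ there is an orthogonal projection on $L^2(\R^d)$ whose kernel $K$ is smooth and layered, has $\ind K\neq0$, and satisfies
\begin{equation}\label{final}
|\partial^\alpha K(x,y)|\leq C_\alpha\exp(-c|x-y|^d)
\end{equation}
for all multi-indices $\alpha$, such that:
\begin{enumerate}
\item[(i)] for every $1\leq p\leq\infty$ and every moderate weight $\nu$, the space $V_{K,p}\subset L^p_\nu(\R^d)$ has no complete interpolating set;
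\item[(ii)] the space $V_K$ has no localized basis.
\end{enumerate}
\end{Tm}
{\bf Proof} Take real functions $\varphi_+,\varphi_-\in C_c^\infty((0,1)^d)$ with disjoint supports and unit $L^2$ norms. Put $\varphi_1=(\varphi_++\varphi_-)/\sqrt2$ and $\varphi_2=(\varphi_+-\varphi_-)/\sqrt2$. With $Q$ and $\Sigma$ from Lemma \ref{lattice}, define
\[
K(x,y)=\sum_{i,j\in\Sigma}Q(i,j)\varphi_1(x-i)\varphi_1(y-j)+\sum_{j\in\Sigma}\varphi_2(x-j)\varphi_2(y-j).
\]
Define $K_0$ in the same way with $D_\infty$ in place of $Q$. The integer shifts of $\varphi_1$ and $\varphi_2$ are orthonormal, so both kernels define orthogonal projections. By \eqref{decay}, $K$ is layered and satisfies \eqref{final}. Since $u$ is constant on cells, $\ind K=\ind Q\neq0$.

The gaps between the shells in \eqref{shell} have widths tending to infinity. Hence (ii) follows from Lemma \ref{nobasis}.

To prove (i), suppose that \eqref{cis} is an isomorphism. Then the evaluations at the points of $\Gamma$ are linearly independent on $V_{K,p}$. Every $f\in V_{K,p}$ is a multiple of $\varphi_\pm(\cdot-j)$ on each of the sets $\{\varphi_\pm(\cdot-j)\neq0\}$, $j\in\Sigma$, and vanishes elsewhere. So $\Gamma$ lies in the union of these sets and has at most one point in each. In particular, $\Gamma$ is relatively separated.

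Fix points $x_\pm$ with $\varphi_\pm(x_\pm)\neq0$. By changing the scalars $w_\gamma$, we can move each $\gamma$ to the corresponding point $j+x_\pm$ without changing the map \eqref{cis}. Applying this bounded map to $\varphi_2(\cdot-j)\in V_{K,p}$ gives $|w_\gamma|\leq C\nu(\gamma)$. This contradicts Lemma \ref{nocis}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ASS} J. E. Avron, R. Seiler, B. Simon, Charge deficiency, charge transport and comparison of dimensions, Comm. Math. Phys. 159 (1994), 399--422.

\bibitem{BG} R. F. Bass, K. Gr\"ochenig, Relevant sampling of band-limited functions, Illinois J. Math. 57 (2013), 43--58.

\bibitem{BES} J. Bellissard, A. van Elst, H. Schulz-Baldes, The noncommutative geometry of the quantum Hall effect, J. Math. Phys. 35 (1994), 5373--5451.

\bibitem{BK} R. Bezrukavnikov, A. Kapustin, Localization properties of Chern insulators, Arnold Math. J. 5 (2019), 15--21.

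\bibitem{B} A. Bols, Localization dichotomy for Hall insulators on the lattice, arXiv:2610.08278.

\bibitem{GHOR} K. Gr\"ochenig, A. Haimi, J. Ortega-Cerd\`a, J. L. Romero, Strict density inequalities for sampling and interpolation in weighted spaces of holomorphic functions, J. Funct. Anal. 277 (2019), 108282.

\bibitem{GM} K. Gr\"ochenig, E. Malinnikova, Phase space localization of Riesz bases for $L^2(\R^d)$, Rev. Mat. Iberoam. 29 (2013), 115--134.

\bibitem{GZ} K. Gr\"ochenig, G. Zimmermann, Hardy's theorem and the short-time Fourier transform of Schwartz functions, J. London Math. Soc. 63 (2001), 205--214.

\bibitem{J} A. J. E. M. Janssen, Some Weyl--Heisenberg frame bound calculations, Indag. Math. 7 (1996), 165--183.

\bibitem{JZL} Y. Jiang, Y. Zhang, W. Li, Random sampling stability in weighted reproducing kernel subspaces of $L^p_\nu(\R^d)$, arXiv preprint, 2020.

\bibitem{KF} A. Kapustin, L. Fidkowski, Local commuting projector Hamiltonians and the quantum Hall effect, Comm. Math. Phys. 373 (2020), 763--769.

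\bibitem{K} M. Karoubi, K-th\'eorie alg\'ebrique de certaines alg\`ebres d'op\'erateurs, in: Lecture Notes in Math. 725, Springer, 1979, 254--290.

\bibitem{LSX} Y. Li, Q. Sun, J. Xian, Random sampling and reconstruction of concentrated signals in a reproducing kernel space, Appl. Comput. Harmon. Anal. 54 (2021), 273--302.

\bibitem{LT} M. Ludewig, G. C. Thiang, Large-scale geometry obstructs localization, J. Math. Phys. 63 (2022), 091902.

\bibitem{MMP} G. Marcelli, M. Moscolari, G. Panati, Localization of generalized Wannier bases implies Chern triviality in non-periodic insulators, Ann. Henri Poincar\'e 24 (2023), 895--930.

\bibitem{NS} M. Z. Nashed, Q. Sun, Sampling and reconstruction of signals in a reproducing kernel subspace of $L^p(\R^d)$, J. Funct. Anal. 258 (2010), 2422--2452.

\bibitem{R} N. Read, Compactly supported Wannier functions and algebraic $K$-theory, Phys. Rev. B 95 (2017), 115309.

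\bibitem{Roy} R. Roy, Band geometry of fractional topological insulators, Phys. Rev. B 90 (2014), 165139.

\bibitem{SR} P. Sathe, R. Roy, Topological triviality of flat Hamiltonians, arXiv:2309.06487.

\bibitem{S} K. Seip, Density theorems for sampling and interpolation in the Bargmann--Fock space I, J. Reine Angew. Math. 429 (1992), 91--106.

\bibitem{SM} B. Swingle, J. McGreevy, Renormalization group constructions of topological quantum liquids and beyond, Phys. Rev. B 93 (2016), 045127.

\end{thebibliography}
\end{document}
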